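\documentclass{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\cS}{\mathcal S}
\newcommand{\cW}{\mathcal W}
\newcommand{\one}{\mathbf 1}
\renewcommand{\phi}{\varphi}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Stopped trajectories and the continuity equation with a sink]{Stopped trajectories and the continuity equation with a sink: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the crowd model of Bagagiolo, Festa and Marzufero, a bounded, compactly supported density follows a bounded continuous field, Lipschitz in space, and is removed when it meets a closed set with compact $C^1$ boundary. We give short proofs of their main results: existence of a weak solution, its uniqueness once the absorbed mass is required to vanish, and existence when the field depends continuously on the solution. Their hypothesis that the first arrival time is Lipschitz continuous is not needed.
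\end{abstract}

\maketitle

\section{Introduction}

This paper concerns a crowd whose members move along a vector field and leave the scene as soon as they touch a given region, called the \emph{sink}. Bagagiolo, Festa and Marzufero \cite{BFM} studied this evolution as a step toward a mean-field game of optimal visiting. The difficulty is that a trajectory may touch the sink tangentially, so that its fate changes under an arbitrarily small perturbation.

More precisely, given a field $b$, a sink $\cS\subset\R^d$ and an initial distribution $m$, the equation is
\begin{equation}\label{eq}
\mu_t+\operatorname{div}(\mu b)=-R\quad\text{in }\R^d\times\,]0,T[,\qquad \mu(0)=m,
\end{equation}
where the measure $R$ records where and when the agents first meet $\cS$. The main results of \cite{BFM} are the existence of a weak solution (Theorem 4.3), its uniqueness (Theorem 4.4), and the existence of a solution when $b$ depends on $\mu$ (Theorem 4.5). We refer throughout to the arXiv version. These results are obtained under the hypothesis that the first arrival time $t_x$ is a Lipschitz function of the starting point $x$, on the set of points that reach the sink by time $T$. The proof applies the Coarea Formula to $x\mapsto t_x$, disintegrates $m$ along the level sets, and differentiates the resulting integrals in time.

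A toy example shows what this route costs. Let $\cS$ be the closed unit disc of $\R^2$ and let $b\equiv(1,0)$. An agent that reaches $\cS$ from outside does so at time
$$
t_x=-x_1-\sqrt{1-x_2^2},
$$
which is not Lipschitz continuous near $x_2=\pm1$.

We prove the three results without differentiating $t_x$, and so without that hypothesis. An agent that will be absorbed within a time $\delta$ is already within distance $\|b\|_\infty\delta$ of $\partial\cS$. This observation replaces the Coarea Formula, and it gives the compactness needed for the fixed point. The weak formulation is the fundamental theorem of calculus along a trajectory stopped at $t_x$. Apart from basic facts on measures, compactness and ordinary differential equations, we use only Lebesgue's density theorem and Schauder's fixed point theorem.

One statement needs a clarification. The weak formulation in \cite{BFM} does not test $\mu$ in the region where the absorbed agents would be, had they kept moving. Read to the letter, it does not have a unique solution (Remark \ref{rem:literal}). We determine all its solutions, and obtain uniqueness as soon as that region is required to be empty, as the model intends.

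The solution formula and the use of Schauder's theorem come from \cite{BFM}; the model is also treated in the thesis \cite{M}. Our uniqueness argument is the classical duality method, as in \cite[Section 8.1]{AGS}. The density argument of Lemma \ref{lem:graze} is that of Boarotto, Caravenna, Rossi and Vittone \cite[proof of Theorem 1]{BCRV}, who used it to show that a set swept by a flow has negligible boundary. Both arguments are given in full below.

Among related works, Colombo and Rossi \cite{CR} prove well-posedness for nonlocal crowd models in bounded domains, using characteristics and total variation estimates. They also obtain uniqueness for the nonlinear problem, but they assume a $C^2$ boundary, $C^2$ fields and $BV$ data. Linear boundary value problems with $BV$ fields are studied in \cite{CDS}. For mean-field games with absorption, mainly with nondegenerate noise, see \cite{CF}.

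The plan is the following. Section \ref{s:linear} fixes the setting and treats a given field. Section \ref{s:nonlinear} treats a field that depends on the measure.

\section{The equation with a sink for a given field}\label{s:linear}

\subsection{The setting and the weak formulation}\label{s:setting}

We write $|E|$ for the Lebesgue measure of $E$, $B_r(x)$ for a ball, $\mu|_E$ for a restriction and $F\#\mu$ for a push-forward. Fix $T,G>0$. Let $\cG$ be the set of positive Radon measures on $\R^d$ with finite first moment and mass at most $G$, with the distance (see \cite{PR})
$$
\cW(\mu,\mu')=\sup\left\{\int\phi\,d(\mu-\mu'):\ \phi\in C^0_c(\R^d),\ \|\phi\|_\infty\le1,\ \Lip(\phi)\le1\right\}.
$$
Our hypotheses are the standing ones of \cite[\S4.1]{BFM}.
\begin{itemize}
\item[(H1)] The field $b:\R^d\times[0,T]\to\R^d$ is continuous, bounded by $M>0$, and $L$-Lipschitz in $x$.
\item[(H2)] The sink $\cS$ is closed, with compact $C^1$ boundary. As usual, this means that near each boundary point $\cS$ is the region on one side of a $C^1$ graph.
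\item[(H3)] The initial measure $m\in\cG$ (denoted $\tilde m_0$ in \cite{BFM}) has a bounded density with compact support, and $m(\cS)=0$.
\end{itemize}

From (H2) we use two facts: for some constant $K$,
\begin{align}
|\{y:\dist(y,\partial\cS)\le r\}|&\le Kr &&\text{for }0<r\le MT,\label{tube}\\
\liminf_{r\to0}\,r^{-d}\,|B_r(z)\cap\inte\cS|&>0&&\text{for }z\in\cS.\label{fat}
\end{align}
For \eqref{tube}, cover $\partial\cS$ by finitely many Lipschitz images of a $(d-1)$-dimensional cube, hence by $O(r^{1-d})$ balls of radius $r$, and double the radii. For \eqref{fat}, note that $\inte\cS$ contains a truncated open cone with vertex $z$.

Let $\Phi(x,t,\cdot)$ solve $y'(s)=b(y(s),s)$, $y(t)=x$, and put $\Phi_t=\Phi(\cdot,0,t)$. Then $\|\Phi_t(x)-\Phi_s(x)\|\le M|t-s|$. By Gronwall's lemma, the bijections $\Phi(\cdot,t,s)$ are $\Lambda$-Lipschitz, with $\Lambda=e^{LT}$. In particular, for every Borel set $E$,
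\begin{equation}\label{vol}
\Lambda^{-d}|E|\le|\Phi_t^{-1}(E)|\le\Lambda^d|E|.
\end{equation}
With the convention $\inf\emptyset=+\infty$, define
$$
t_x=\inf\{t\in[0,T]:\Phi_t(x)\in\cS\},\quad
\cB(t)=\{x:t_x\le t\},\quad
\Omega(t)=\R^d\setminus\Phi_t(\cB(t)).
$$
Since $\cS$ is closed, a finite infimum is attained and $\cB(t)$ is closed. Thus $x\mapsto t_x$ is lower semicontinuous, and $\{(y,t):y\in\Omega(t)\}$ is relatively open in $\R^d\times[0,T]$.

The absorbed mass $R$ is the image of $m|_{\cB(T)}$ under $x\mapsto(\Phi_{t_x}(x),t_x)$, that is,
\begin{equation}\label{R}
\int\phi\,dR=\int_{\cB(T)}\phi(\Phi_{t_x}(x),t_x)\,dm(x).
\end{equation}
We abbreviate $\cA\phi=\phi_t+\langle D_x\phi,b\rangle$.

\begin{definition}\label{def}
A measurable map $\mu:[0,T]\to\cG$ is a \emph{weak solution} of \eqref{eq} if, for every $\phi\in C_c^\infty(\R^d\times[0,T[)$,
\begin{equation}\label{weak}
\int_{\R^d}\phi(x,0)\,dm(x)+\int_0^T\!\!\int_{\Omega(t)}\cA\phi(y,t)\,d\mu(t)(y)\,dt=\int\phi\,dR.
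\end{equation}
\end{definition}

This is \cite[Definition 4.1]{BFM}, with the sink term written as a single integral (see Remark \ref{rem:same}). The candidate solution is the distribution of the survivors,
\begin{equation}\label{mu}
\tilde\mu(t)=\Phi_t\#\big(m|_{\R^d\setminus\cB(t)}\big)=(\Phi_t\#m)|_{\Omega(t)}.
\end{equation}
It has mass at most $G$ and is supported in the compact set
$$
Q=\{y:\dist(y,\operatorname{supp}m)\le MT\},
$$
so it belongs to $\cG$. To compare measures of this form we use the inequality
\begin{equation}\label{compare}
\cW\big(F\#(m|_{\R^d\setminus E}),\,F'\#(m|_{\R^d\setminus E'})\big)\le\int\|F-F'\|\,dm+m(E\triangle E'),
\end{equation}
for Borel maps $F,F'$ and Borel sets $E,E'$. It holds because each $\phi$ in the definition of $\cW$ satisfies
$$
|\one_{\R^d\setminus E}\,\phi(F)-\one_{\R^d\setminus E'}\,\phi(F')|\le\|F-F'\|+\one_{E\triangle E'}.
$$

\subsection{Existence and uniqueness}

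\begin{lemma}\label{lem:lip}
Assume (H1)--(H3), and set $C_0=\|m\|_\infty\Lambda^dKM$ and $C=GM+C_0$. For $0\le s<t\le T$,
$$
m(\cB(t)\setminus\cB(s))\le C_0(t-s),\qquad \cW(\tilde\mu(t),\tilde\mu(s))\le C(t-s).
$$
\end{lemma}

\begin{proof}
If $s<t_x\le t$, then $\Phi_{t_x}(x)\in\partial\cS$, and this point is within $M(t-s)$ of $\Phi_s(x)$. Hence
\begin{equation}\label{incl}
\cB(t)\setminus\cB(s)\subset\Phi_s^{-1}\big(\{y:\dist(y,\partial\cS)\le M(t-s)\}\big).
\end{equation}
The first bound follows from \eqref{tube} and \eqref{vol}. The second then follows from \eqref{compare}.
\end{proof}

\begin{remark}\label{rem:same}
In \cite{BFM} the sink term is written as follows. Let $\nu$ be the image of $m|_{\cB(T)}$ under $x\mapsto t_x$, and disintegrate $m|_{\cB(T)}=\int m^t\,d\nu(t)$, with $m^t$ concentrated on $\{x:t_x=t\}$. If $g$ is the density of $\nu$, the term is
$$
\int_0^T\!\!\int_{\cS^t}\phi(y,t)\,d\mu^t(t)(y)\,dt,\qquad \mu^t(t)=g(t)\,\Phi_t\#m^t,
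$$
where $\cS^t=\partial\cS\cap\Phi_t(\{x:t_x=t\})$. (The push-forward is implicit in Definition 4.1 there, and explicit in the proof of Theorem 4.3.) By Lemma \ref{lem:lip} and $\nu(\{0\})=m(\cS)=0$, the density $g$ exists and is at most $C_0$. So this term is well defined under (H1)--(H3) alone. It equals $\iint\phi(\Phi_{t_x}(x),t_x)\,dm^t(x)\,d\nu(t)$, which is \eqref{R}. Disintegration serves only to match the two notations, and is not used in our proofs.
\end{remark}

\begin{theorem}\label{thm:ex}
Under (H1)--(H3), the Lipschitz curve $\tilde\mu$ is a weak solution of \eqref{eq}, and $\tilde\mu(0)=m$.
\end{theorem}

\begin{proof}
Since $\cB(0)=\cS$ and $m(\cS)=0$, we have $\tilde\mu(0)=m$. Let $\phi$ be a test function. The derivative of $t\mapsto\phi(\Phi_t(x),t)$ is $\cA\phi(\Phi_t(x),t)$, and $\phi(\cdot,T)=0$. Integrating from $0$ to $\min\{t_x,T\}$ gives
$$
\phi(x,0)+\int_0^T\one_{\{t<t_x\}}\,\cA\phi(\Phi_t(x),t)\,dt=
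\begin{cases}\phi(\Phi_{t_x}(x),t_x),&x\in\cB(T),\\0,&\text{otherwise}.\end{cases}
$$
Integrate with respect to $m$. By Fubini's theorem, \eqref{R} and \eqref{mu}, the result is \eqref{weak} for $\tilde\mu$.
\end{proof}

\begin{theorem}\label{thm:un}
Assume (H1)--(H3). A measurable map $\mu:[0,T]\to\cG$ is a weak solution of \eqref{eq} if and only if $\mu(t)|_{\Omega(t)}=\tilde\mu(t)$ for a.e.\ $t$. Moreover, up to a null set of times,
\begin{itemize}
\item[$(i)$] $\tilde\mu$ is the only weak solution with no mass on $\Phi_t(\cB(t))$ for a.e.\ $t$;
\item[$(ii)$] $\tilde\mu$ is the only measurable map $[0,T]\to\cG$ that satisfies \eqref{weak} with $\R^d$ in place of $\Omega(t)$.
\end{itemize}
\end{theorem}

\begin{proof}
The identity \eqref{weak} involves only $\mu(t)|_{\Omega(t)}$, so the ``if'' part is Theorem \ref{thm:ex}. Conversely, let $\mu$ be a weak solution and set $\sigma(t)=\mu(t)|_{\Omega(t)}-\tilde\mu(t)$. Subtracting the identities for $\mu$ and $\tilde\mu$ cancels the initial datum and the sink. Hence the finite signed measure $\sigma=\sigma(t)\,dt$ satisfies $\int\cA\phi\,d\sigma=0$ for every test function $\phi$.

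Extend $b$ constantly in time outside $[0,T]$ and mollify it in $(x,t)$. This gives smooth fields $b^\eps$ that satisfy (H1) with the same $M,L$ and converge to $b$ at every point. Let $\Phi^\eps$ be their flows. Given $h\in C_c^\infty(\R^d\times\,]0,T[)$, put
$$
\phi^\eps(x,t)=-\int_t^Th(\Phi^\eps(x,t,s),s)\,ds.
$$
This function is smooth, and it vanishes for $t$ near $T$ and for large $\|x\|$, so it is a test function. We have $\|D_x\phi^\eps\|\le T\Lambda\|D_xh\|_\infty$. Differentiating along the trajectories of $b^\eps$ gives $\phi^\eps_t+\langle D_x\phi^\eps,b^\eps\rangle=h$. Therefore
$$
\int h\,d\sigma=\int(h-\cA\phi^\eps)\,d\sigma=\int\langle D_x\phi^\eps,b^\eps-b\rangle\,d\sigma\longrightarrow0\quad\text{as }\eps\to0,
$$
by dominated convergence. Since $h$ is arbitrary, $\sigma=0$, that is, $\sigma(t)=0$ for a.e.\ $t$. This proves the equivalence and $(i)$.

Finally, $\tilde\mu$ satisfies the identity in $(ii)$ because $\tilde\mu(t)$ is concentrated on $\Omega(t)$. The same argument with $\sigma(t)=\mu(t)-\tilde\mu(t)$ proves $(ii)$.
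\end{proof}

\begin{remark}\label{rem:literal}
Theorem 4.4 of \cite{BFM} has to be read in a sense such as $(i)$ or $(ii)$, even when $t_x$ is Lipschitz. Take $d=T=G=1$, $b\equiv1$, $\cS=[0,+\infty[$ and $m=\one_{[-1,0[}\,dx$. Then $t_x=\max\{-x,0\}$ on $\cB(1)$, and $\Omega(t)=\,]-\infty,0[$. The curve $\one_{[t-1,t[}\,dx$, which ignores the sink, agrees with $\tilde\mu(t)=\one_{[t-1,0[}\,dx$ on $\Omega(t)$. Hence both satisfy \eqref{weak}.
\end{remark}

\section{On fields that depend on the measure}\label{s:nonlinear}

We endow $C^0([0,T],\cG)$ with the distance $\sup_t\cW(\mu(t),\mu'(t))$. As in \cite[\S4.2]{BFM}, we assume the following.
\begin{itemize}
\item[(H1$'$)] The field $b:C^0([0,T],\cG)\times\R^d\times[0,T]\to\R^d$ is continuous, bounded by $M>0$, and $L$-Lipschitz in $x$, uniformly in $(\mu,t)$.
\end{itemize}
For each $\mu$, the field $b[\mu]=b(\mu,\cdot,\cdot)$ satisfies (H1). We denote by $\psi(\mu)$ the corresponding curve \eqref{mu}. To prove that $\psi$ is continuous, we need to know that almost no agent touches the sink without entering its interior.

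\begin{lemma}\label{lem:graze}
Assume (H1) and (H2). For each $t\in[0,T]$, the closed set
$$
N(t)=\{x\in\cB(t):\Phi_s(x)\notin\inte\cS\text{ for all }s\in[0,t]\}
$$
has Lebesgue measure zero.
\end{lemma}

\begin{proof}
We argue as in \cite{BCRV}. Let $x\in N(t)$, $s=t_x$ and $z=\Phi_s(x)\in\cS$. The map $\Phi_s^{-1}$ sends $B_{r/\Lambda}(z)\cap\inte\cS$ into $B_r(x)\setminus N(t)$. By \eqref{vol} and \eqref{fat},
$$
\liminf_{r\to0}\,r^{-d}\,|B_r(x)\setminus N(t)|>0.
$$
By Lebesgue's density theorem \cite[Section 1.7]{EG}, this lower limit is zero at almost every $x\in N(t)$. Hence $|N(t)|=0$.
\end{proof}

\begin{theorem}\label{thm:fix}
Under (H1$'$), (H2) and (H3), the map $\psi$ sends $C^0([0,T],\cG)$ continuously into itself and has a fixed point $\mu$. This curve is a weak solution of \eqref{eq} with the field $b[\mu]$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:lip}, every $\psi(\mu)$ belongs to the set
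$$
\cK=\{\rho:[0,T]\to\cG\ :\ \rho\text{ is $C$-Lipschitz and }\operatorname{supp}\rho(t)\subset Q\text{ for all }t\},
$$
where $C$ and $Q$ do not depend on $\mu$. The measures of $\cG$ supported in $Q$ form a weakly-star compact set, on which $\cW$ induces the weak-star topology. So the convex set $\cK$ is compact, by the Ascoli--Arzel\`a theorem. It lies in a normed space of curves, because $\cW$ comes from a norm on the finite signed measures. Schauder's theorem states that a continuous map of a nonempty compact convex subset of a normed space into itself has a fixed point \cite[Theorem 5.28]{Ru}. In view of Theorem \ref{thm:ex}, only the continuity of $\psi$ remains to be proved.

Let $\mu_n\to\mu$. We write $\Phi^n,\cB^n$ for the objects associated with $b[\mu_n]$, and $\Phi,\cB,N$ for those associated with $b[\mu]$. For every $x$, Gronwall's lemma and dominated convergence give
$$
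\max_{s\in[0,T]}\|\Phi^n_s(x)-\Phi_s(x)\|\le\Lambda\int_0^T\|b(\mu_n,\Phi_s(x),s)-b(\mu,\Phi_s(x),s)\|\,ds\longrightarrow0.
$$
Fix $t$. If $x\notin\cB(t)$, the compact arc $\{\Phi_s(x):0\le s\le t\}$ is at positive distance from $\cS$, so $x\notin\cB^n(t)$ for large $n$. If $x\in\cB(t)\setminus N(t)$, this arc meets $\inte\cS$, so $x\in\cB^n(t)$ for large $n$. By Lemma \ref{lem:graze} and (H3), these two cases cover $m$-almost every $x$. Since $\|\Phi^n_t-\Phi_t\|\le2MT$, inequality \eqref{compare} and dominated convergence yield
$$
\cW\big(\psi(\mu_n)(t),\psi(\mu)(t)\big)\le\int\|\Phi^n_t-\Phi_t\|\,dm+m\big(\cB^n(t)\triangle\cB(t)\big)\longrightarrow0.
$$
All these curves are $C$-Lipschitz, so the convergence is uniform in $t$.
\end{proof}

\begin{remark}
In \cite{BFM}, the continuity of $\psi$ is deduced from the convergence of $\cB^n(t)$ to $\cB(t)$ in the Hausdorff distance. For general closed sets, such convergence does not imply convergence in measure. Lemma \ref{lem:graze} gives the latter directly.
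\end{remark}

\section{Conclusion}

Lemma \ref{lem:lip} and Theorems \ref{thm:ex}, \ref{thm:un} and \ref{thm:fix} recover Lemma 4.2 and Theorems 4.3, 4.4 and 4.5 of \cite{BFM}, with uniqueness understood as in Remark \ref{rem:literal} and with no hypothesis on the arrival time. The inclusion \eqref{incl} takes the place of the coarea estimate. Formula \eqref{R} removes the differentiation of integrals over moving sets, from both existence and uniqueness. The regularity of the sink enters only through \eqref{tube} and \eqref{fat}, so the proofs apply unchanged when its compact boundary is Lipschitz rather than $C^1$. As in \cite{BFM}, the uniqueness of the fixed point and the coupling with the Hamilton--Jacobi inequalities are not addressed by the theorems.

\begin{thebibliography}{99}

\bibitem{AGS} L. Ambrosio, N. Gigli and G. Savar\'e, \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}, 2nd ed., Birkh\"auser, 2008.

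\bibitem{BFM} F. Bagagiolo, A. Festa and L. Marzufero, \emph{Hybrid control for optimal visiting problems for a single player and for a crowd}, NoDEA Nonlinear Differential Equations Appl. \textbf{29} (2022), no.~1; arXiv:2012.08596.

\bibitem{BCRV} F. Boarotto, L. Caravenna, F. Rossi and D. Vittone, \emph{On the Lebesgue measure of the boundary of the evoluted set}, arXiv:2107.06739.

\bibitem{CF} L. Campi and M. Fischer, \emph{$N$-player games and mean field games with absorption}, arXiv:1612.03816.

\bibitem{CR} R. M. Colombo and E. Rossi, \emph{Non local conservation laws in bounded domains}, arXiv:1711.05083.

\bibitem{CDS} G. Crippa, C. Donadello and L. V. Spinolo, \emph{Initial-boundary value problems for continuity equations with BV coefficients}, arXiv:1304.0975.

\bibitem{EG} L. C. Evans and R. F. Gariepy, \emph{Measure Theory and Fine Properties of Functions}, revised ed., CRC Press, 2015.

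\bibitem{M} L. Marzufero, \emph{Some optimal visiting problems: from a single player to a mean-field type model}, Ph.D. thesis, Universit\`a di Trento, 2022.

\bibitem{PR} B. Piccoli and F. Rossi, \emph{On properties of the generalized Wasserstein distance}, Arch. Ration. Mech. Anal. \textbf{222} (2016), 1339--1365.

\bibitem{Ru} W. Rudin, \emph{Functional Analysis}, 2nd ed., McGraw-Hill, 1991.

\end{thebibliography}

\end{document}
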